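# A Sign Argument for the Leave-One-Out Bound on Output Codes of Kernel Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the bound of Passerini, Pontil, and Frasconi on the leave-one-out (LOO) error of error correcting output codes (ECOC) of kernel machines. Its original proof imports an inequality of Jaakkola and Haussler, which rests on the dual training problem. We derive the whole theorem from the first-order optimality condition by writing one inner product in two ways. This shows that, once an example is erased from the kernel expansions, retraining can move each output at that example only in the direction of the correct code bit. The proof needs no dual problem, no comparison of objective values, and no estimate of how far the machines move.**

***Index Terms*—Convex losses, error correcting output codes (ECOC), kernel machines, leave-one-out error.**

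## I. Introduction

A classifier for many classes is often assembled from binary ones. In the method of error correcting output codes (ECOC), due to Dietterich and Bakiri [3] and extended to margin classifiers by Allwein *et al.* [1], each class receives a codeword and each bit is learned separately. The leave-one-out (LOO) error is a natural criterion for tuning such a system, but it calls for retraining once per example. For kernel machines, Passerini *et al.* [7, Theorem 4.1] bounded it by a quantity available after one training run.

Two lines of earlier work lead to this bound. The first uses duality. Jaakkola and Haussler [4] bounded the LOO error of a binary machine by erasing each example's own term from the kernel expansion, and their inequality is the step that [7] quotes without proof. Recently, Raginsky and Recht [8] gave a short dual derivation of a related estimate for hard-margin support vector machines (SVMs).

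The second uses stability [2]. Zhang [10] bounded the distance between the full and the retrained machine, which in turn bounds the change in output. For differentiable losses, Okumura *et al.* [6] bounded every linear score of the retrained machine from both sides.

In this paper we compare the retrained machine directly with the erased expansion of [4], and determine only the *sign* of their difference at the omitted example. That sign is the correct code bit, and the multiclass theorem follows by summing over the bits. The tool is the classical monotonicity argument for regularized minimizers, familiar from Moreau's work on proximal maps [5]. Neither this tool nor the binary inequality is new. Our contribution is the shortened derivation.

Section II fixes the notation for ECOC. Section III describes the machines and states the bound. Section IV compares the argument with earlier ones and examines the assumptions. The proofs are in the Appendix.

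## II. Background on ECOC

Consider $Q\ge2$ classes and a coding matrix $\mathbf M\in\{-1,0,1\}^{Q\times S}$ with entries $m_{qs}$ and rows $\mathbf m_q$. The training set consists of pairs $(x_j,y_j)\in X\times\{1,\dots,Q\}$, $j=1,\dots,\ell$. The $s$th classifier $f_s:X\to\mathbb R$ sees the label $m_{y_js}$ on $x_j$, and ignores the example if this label is zero.

Put $\mathbf f=(f_1,\dots,f_S)$. An input $x$ is assigned to a class minimizing

$$d_L(\mathbf m_q,\mathbf f(x))=\sum_{s=1}^S L(m_{qs}f_s(x)),$$

where $L:\mathbb R\to\mathbb R$ is the decoding loss. The multiclass margin is

$$g(x,y)=\min_{q\ne y}d_L(\mathbf m_q,\mathbf f(x))-d_L(\mathbf m_y,\mathbf f(x)).$$

Linear decoding is the choice $L(t)=-t$, for which

$$-g(x,y)=\max_{q\ne y}\,(\mathbf m_q-\mathbf m_y)\cdot\mathbf f(x).\tag{1}$$

## III. ECOC of Kernel Machines

### A. Background on Kernel Machines

Let $K$ be a symmetric positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$, so that $\langle h,K(x,\cdot)\rangle=h(x)$ for $h\in\mathcal H$. Let $V:\mathbb R\to\mathbb R$ be convex and nonincreasing. Given labels $z_j\in\{-1,0,1\}$, the kernel machine is the unique minimizer over $\mathcal H$ of

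$$C\sum_j V(z_jf(x_j))+\tfrac12\|f\|^2,\qquad C>0.\tag{2}$$

For $C=1/(2\ell\lambda)$, this is a multiple of the functional in [7, (6)]. An example with $z_j=0$ contributes only a constant. As in [7], any bias is included in the kernel, and leaving an example out means deleting its summand.

The first-order optimality condition for (2) provides the coefficients of the machine:¹

$$f=\sum_j\alpha_jz_jK(x_j,\cdot),\qquad -\alpha_j/C\in\partial V(z_jf(x_j)).\tag{3}$$

Here $\partial V(t)$ is the set of slopes of the supporting lines of $V$ at $t$. For differentiable $V$, (3) says that the gradient of (2) vanishes. For SVMs, it is the Karush–Kuhn–Tucker condition characterizing the solutions $\alpha$ of the usual quadratic program. If several coefficient vectors satisfy (3), any of them may be used.

The slopes of $V$ are nonpositive, so $\alpha_j\ge0$. They are also nondecreasing, so coefficients $\alpha$ and $\beta$ attached to margins $t$ and $t'$ satisfy

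$$(\beta-\alpha)(t'-t)\le0.\tag{4}$$

¹ Projection onto the span of the $K(x_j,\cdot)$ preserves every $f(x_j)$ and shortens any $f$ outside that span, so the problem is finite dimensional. Condition (3) then says that zero is a subgradient of (2). It uses the textbook rules $\partial(\phi+\psi)=\partial\phi+\partial\psi$ and $\partial(\phi\circ A)(u)=A^{\top}\partial\phi(Au)$, valid for finite convex functions and linear $A$ [9, Theorems 23.8 and 23.9]. We use no other outside result.

### B. Bounds on the LOO Error

Let $f_s$ be the machine trained with labels $z_j=m_{y_js}$ and kernel $K^s$. The loss $V$ and the constant $C$ may also depend on $s$. Write $\alpha_j^s$ for its coefficients and $G^s_{ii}=K^s(x_i,x_i)$. Let $\mathbf f^i=(f_1^i,\dots,f_S^i)$ and $g^i$ be the machines and the margin obtained without example $i$. The LOO error is

$$E_{\rm loo}=\frac1\ell\sum_{i=1}^\ell\theta\big(-g^i(x_i,y_i)\big),$$

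where $\theta(t)$ equals $1$ for $t>0$ and $0$ otherwise.

*Theorem 3.1 ([7, Theorem 4.1]):* Under linear decoding,

$$E_{\rm loo}\le\frac1\ell\sum_{i=1}^\ell\theta\Big(-g(x_i,y_i)+\max_{q\ne y_i}U_q(x_i)\Big),\tag{5}$$

where, with $p$ maximizing $\mathbf m_q\cdot\mathbf f(x_i)$ over $q\ne y_i$,

$$U_q(x_i)=(\mathbf m_q-\mathbf m_p)\cdot\mathbf f(x_i)+\sum_{s=1}^S m_{y_is}(m_{y_is}-m_{qs})\,\alpha_i^sG^s_{ii}.\tag{6}$$

The proof, given in the Appendix, uses the *erased machines* $\tilde{\mathbf f}^i=(\tilde f^i_1,\dots,\tilde f^i_S)$. They are obtained by dropping the $i$th term of each expansion without retraining:

$$\tilde f_s^i=f_s-\alpha_i^s\,m_{y_is}\,K^s(x_i,\cdot).\tag{7}$$

Two features of the bound become visible in this way.

- **Meaning of the bound.** The right side of (5) is exactly the error rate obtained by testing each $x_i$ on $\tilde{\mathbf f}^i$.
- **Effect of retraining.** Every nonzero coordinate of $\mathbf f^i(x_i)-\tilde{\mathbf f}^i(x_i)$ has the sign of the corresponding bit of $\mathbf m_{y_i}$. Hence no codeword gains more from retraining than the correct one.

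The second property does not involve the decoder. It therefore also gives [7, Corollary 4.1], in the form derived in the appendix of that paper.

*Corollary 3.1:* For every nonincreasing decoding loss $L$,

$$E_{\rm loo}\le\frac1\ell\sum_{i=1}^\ell\theta\Big(d_L\big(\mathbf m_{y_i},\tilde{\mathbf f}^i(x_i)\big)-\min_{q\ne y_i}d_L\big(\mathbf m_q,\tilde{\mathbf f}^i(x_i)\big)\Big).\tag{8}$$

## IV. Discussion

Nothing in this section is needed for the proofs.

### A. Comparison Between Different Proofs

The proof in [7] starts from a two-sided bound on the change of each binary margin. One side comes from [4], and requires passing to the dual problem and comparing dual optima. The other comes from a separate comparison of primal objective values. The changes are then represented by $S$ parameters ranging over intervals, and the multiclass margin is bounded over those intervals. The present proof has none of these stages.

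The shortest alternative that we can assemble from earlier work replaces [4] by a stability estimate of the type in [10]. For one machine, put $h=f-f^i$. One establishes in turn

$$\|h\|^2\le\alpha_iz_ih(x_i),\qquad \|h\|\le\alpha_i\sqrt{G_{ii}},\qquad |h(x_i)|\le\alpha_iG_{ii},\tag{9}$$

the first by monotonicity and the others by the Cauchy–Schwarz inequality. The last estimate is then inserted in the multiclass margin with the weights $m_{y_is}(m_{y_is}-m_{qs})$, after checking that they are nonnegative and setting aside the columns with $m_{y_is}=0$.

Our inequality (10) below is algebraically equivalent to the *first* inequality of (9). The saving comes from writing it around $\tilde f^i$ instead of $f$. In that form the required sign can be read off, and the remaining steps disappear. The term $\alpha_iG_{ii}$ enters only when the definition (7) is evaluated at $x_i$, and zero entries of the code need no separate treatment.

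### B. Role of the Assumptions

Section III-A spells out three conventions on which [7] also relies. Its Lemma 1.1 asserts that $f^i=f$ when $\alpha_i=0$, which presupposes a fixed $C$. Its coefficients come from the training problem. Its appendix uses monotonicity of $V$ and nonnegativity of the coefficients.

The theorem is false if any of these is dropped. In the following examples $Q=2$, $S=1$, $\mathbf m_1=-\mathbf m_2=1$, all points belong to class 1, and the kernel is linear, so $f(x)=w\cdot x$. The first two use $V(t)=\max(0,1-t)$. Each solution can be checked from (3).

- **The constant $C$ must stay fixed.** Take the points $(1,0)$, $(0,\frac12)$, $(8,-12)$ and $C=1$. Then $\alpha=(1,1,0)$, the erased outputs are $0,0,2$, and the bound is zero. Changing the normalization from $1/\ell$ to $1/(\ell-1)$ would give $C=\frac32$. Omitting the third point would then yield $w=(1,\frac34)$, which misclassifies it.
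- **The coefficients must satisfy (3).** Take the points $4,-2,1$ and $C=\frac1{32}$. All coefficients in the full and LOO problems equal $C$, and $E_{\rm loo}=\frac23$. The vector $(C/2,0,C)$ represents the same $f$, but would give the bound $\frac13$.
- **Convexity alone is insufficient.** Take the points $2,3,-1$, with $C=1$ and $V(t)=\max(0,1+t)$. Then $\alpha=(-\frac34,0,-1)$ and the bound is $\frac13$. Omitting the first or the second point yields $w=-\frac13$ or $w=-\frac12$, respectively, so $E_{\rm loo}\ge\frac23$.

## V. Conclusion

The LOO bound for ECOC of kernel machines says that, at the omitted example, retraining is never worse than erasing. We obtained this from one inner product and the fact that a larger margin never carries a larger coefficient. The argument covers all ternary codes, nondifferentiable losses, singular Gram matrices, and a different kernel for each bit.

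## Appendix

*Proof of Theorem 3.1:* Fix $i$, write $y=y_i$, and let $r_s=f_s^i-\tilde f_s^i$. Consider one column and suppress the index $s$. Let $\beta_j$, $j\ne i$, be coefficients of $f^i$ as in (3). By (7),

$$r=\sum_{j\ne i}(\beta_j-\alpha_j)z_jK(x_j,\cdot),\qquad f^i-f=r-\alpha_iz_iK(x_i,\cdot).$$

Computing $\langle r,f^i-f\rangle$ from each of these formulas and using (4), we get

$$\|r\|^2-\alpha_iz_ir(x_i)=\sum_{j\ne i}(\beta_j-\alpha_j)\big(z_jf^i(x_j)-z_jf(x_j)\big)\le0.\tag{10}$$

If $r(x_i)\ne0$, then $\alpha_iz_ir(x_i)\ge\|r\|^2>0$. Since $\alpha_i\ge0$, the bit $z_i=m_{ys}$ is then the sign of $r(x_i)$. Hence, for all $s$ and $q$,

$$m_{ys}\,r_s(x_i)=|r_s(x_i)|\ge m_{qs}\,r_s(x_i).\tag{11}$$

Summing over $s$ gives

$$(\mathbf m_q-\mathbf m_y)\cdot\mathbf f^i(x_i)\le(\mathbf m_q-\mathbf m_y)\cdot\tilde{\mathbf f}^i(x_i)=-g(x_i,y)+U_q(x_i),$$

where the equality follows by substituting (6), (7), and $g(x_i,y)=(\mathbf m_y-\mathbf m_p)\cdot\mathbf f(x_i)$. Maximize over $q\ne y$. By (1), the left side becomes $-g^i(x_i,y)$. Applying the nondecreasing function $\theta$ and averaging over $i$ proves (5). □

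*Proof of Corollary 3.1:* We check that $L(m_{ys}t)-L(m_{qs}t)$ does not increase when $t$ passes from $\tilde f_s^i(x_i)$ to $f_s^i(x_i)$. It is unchanged if $r_s(x_i)=0$ or $m_{qs}=m_{ys}$. Otherwise, (11) shows that $m_{ys}r_s(x_i)>0$, and $m_{qs}\in\{0,-m_{ys}\}$ gives $m_{qs}r_s(x_i)\le0$. Thus $L(m_{ys}t)$ cannot rise and $L(m_{qs}t)$ cannot fall. Summing over $s$, maximizing over $q\ne y$, applying $\theta$, and averaging over $i$ proves (8). □
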